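\documentclass[12pt]{article}
\usepackage{a4,amsmath,times}
\renewcommand{\baselinestretch}{1.1}
\newcommand{\ndim}{\mathit{dim}}
\newcommand{\Exp}{\mathsf{E}}
\newcommand{\Var}{\mathsf{V}}
\newcommand{\Prob}{\mathsf{Prob}}
\newcommand{\imag}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\newcommand{\avg}[1]{\langle#1\rangle}

\title{\bf Gaussian limits for goodness-of-fit tests without eigenvalues}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A short proof is given of van Hameren's Gaussian limit for goodness-of-fit
statistics in many dimensions. The statistics are built from orthonormal modes
with summable weights $\sigma_n^2$, and the density under test is positive
almost everywhere. Their distribution for infinite sample size is shown to
become Gaussian, uniformly in the density, if
$\max_n\sigma_n^4/\sum_n\sigma_n^4\to0$. This condition corrects an exponent in
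the original statement, and is necessary if the two largest weights are equal.
The analysis of eigenvalues is replaced by the addition of one independent
Gaussian variable and the calculation of one variance.
\end{abstract}

\section{Introduction}
A goodness-of-fit (GOF) test compares a sample of data with a probability
density function (PDF) by means of a single number, the {\em statistic}. In
order to judge this number, one needs its distribution for samples that really
come from the PDF, the {\em test-distribution} (TD). When the number $\ndim$ of
dimensions exceeds one, the TD usually changes with the PDF and is expensive to
find. Van Hameren \cite{vH} constructed statistics for which this problem
fades in many dimensions: with suitable weights, the asymptotic TD, belonging
to an infinite sample size, approaches a Gaussian for every positive PDF. His
derivation locates the eigenvalues of a matrix that depends on the PDF, and
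then applies a criterion from \cite{vHKH}.

In the following, we will see that no eigenvalues are needed. One extra random
variable turns the limiting statistic into a sum of independent terms whose
distribution does not involve the PDF, and the error this causes is controlled
by the largest weight alone. From the literature we only use textbook facts
\cite{Bill}, chiefly the central limit theorem in finitely many variables and
L\'evy's continuity theorem. We will also see that the condition on the weights
is necessary if the two largest are equal. Finally, we will return to the
example of \cite{vH}, and bound the influence of the PDF on the shape of its
asymptotic TD for every $\ndim>1$.

\section{The structure of the statistic}
Let $\Omega=[0,1)^{\ndim}$, and let the data-points $\omega_1,\ldots,\omega_N$
be drawn independently from a PDF $P$ on $\Omega$. We write
\[
  \avg{f}=\int_\Omega f(\omega)\,d\omega
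  \quad,\quad
  \avg{f}_N=\frac1N\sum_{i=1}^Nf(\omega_i)\;.
\]
The statistic contains $1/\sqrt P$, and we assume throughout that $P>0$ almost
everywhere. No smoothness or boundedness is required. Take real orthonormal
functions $(u_n)_{n=1}^M$, not necessarily complete, with $2\le M\le\infty$,
and numbers $\sigma_1\ge\sigma_2\ge\cdots>0$ with $\sum_n\sigma_n^2<\infty$.
The statistic defined by formulas (3), (4) and (9) of \cite{vH} is
\begin{equation}
  T_N=N\sum_n\sigma_n^2\Big(\avg{u_n/\sqrt P\,}_N-a_n\Big)^2
  \quad,\quad
  a_n=\avg{u_n\sqrt P\,}\;.
\label{stat}\end{equation}
Summability of the weights is what makes its expectation value finite. We
denote expectation value and variance by $\Exp$ and $\Var$, and the
standardized version of a random variable $X$ by
$\hat X=(X-\Exp(X))/\sqrt{\Var(X)}$.

\subsection{The Gaussian limit}
The importance of the largest weight is measured by
\begin{equation}
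  \eps=\bigg(\frac{\sigma_1^4}{\sum_n\sigma_n^4}\bigg)^{1/2}<1\;,
\label{eps}\end{equation}
and the theorem we are going to prove reads as follows.
\begin{quote}\em
For $N\to\infty$, the statistic $T_N$ converges in distribution to a variable
$T$ with finite, positive variance. Consider any sequence of such tests, in
which the dimension, the modes, the weights and the PDF may all vary. If
$\eps\to0$, then $\hat T$ converges in distribution to a standard Gaussian
variable. If $\sigma_1=\sigma_2$ for each test in the sequence, then the
converse also holds.
\end{quote}
This contains the result of section 4.1 of \cite{vH}, where
$\sigma_1=\sigma_2$ is assumed also for the first implication. The condition is
printed there with $\sigma_n^2$ in the place of $\sigma_n^4$. In
section~\ref{exponent} we will see that it has to be read as in (\ref{eps}).

\subsection{The approach through eigenvalues}
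In \cite{vH}, the moment generating function of $T_N$ is written as an integral
over a function space. Its formal limit for $N\to\infty$ is
$\det(1-2zA)^{-1/2}$, with
\[
  A_{n,m}=\sigma_n\sigma_m(\delta_{n,m}-a_na_m)\;.
\]
The eigenvalues $\lambda_n$ of $A$ interlace the weights, and this reduces the
problem to the {\em Law of Many Modes} \cite{vHKH}, by which the limit is
Gaussian precisely when $\lambda_1^2/\sum_n\lambda_n^2\to0$. Eigenvalues are
also the basis of the treatment of the multi-dimensional Cram\'er-von Mises
statistic in \cite{KMT}, and of the general theory of quadratic distances and
their Gaussian approximation in \cite{Lindsay}.

Even in its most economical form, this approach has four steps: take
$N\to\infty$, diagonalize a possibly infinite matrix, estimate its eigenvalues,
and apply a central limit argument to independent squares. We keep the first
and the last step, which are standard, and write them out in
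sections~\ref{step1} and \ref{step3}. The other two are replaced by the
expansion of a square in section~\ref{step2}.

The device used there is classical: a Brownian bridge becomes a Brownian motion
when an independent Gaussian end-point is restored. Khmaladze
\cite[Lemma~2]{Khm} states the corresponding fact for our normalization: the
limiting empirical process, divided by $\sqrt P$, is a Brownian motion with the
direction $\sqrt P$ projected out. He goes on to transform the process and so
obtains other, distribution-free, statistics. Our contribution is the
observation that restoring the missing direction leads to the estimate
(\ref{key}) below, which settles the Gaussian limit for (\ref{stat}) itself.

\section{Derivation of the Gaussian limit}

\subsection{Many data-points\label{step1}}
For a single data-point $\omega$, the variables
$u_n(\omega)/\sqrt{P(\omega)}$ have expectation values $a_n$ and covariances
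$\avg{u_nu_m}-a_na_m$. Let $(Y_n)_{n=1}^M$ be jointly Gaussian with expectation
value zero and these same covariances, and define $T$ from them:
\begin{equation}
  \Exp(Y_nY_m)=\delta_{n,m}-a_na_m
  \quad,\quad
  T=\sum_n\sigma_n^2Y_n^2\;.
\label{cov}\end{equation}
Notice that $|a_n|\le1$ and $\Exp(Y_n^4)\le3$. Since the weights are summable,
this series and the random series below converge absolutely, both almost surely
and in mean square.

Denote by $T_N^K$ and $T^K$ the sums restricted to $n\le K$. The central limit
theorem in $K$ variables shows that $T_N^K\to T^K$ in distribution for
$N\to\infty$. Both $T_N-T_N^K$ and $T-T^K$ are non-negative with expectation
value $\sum_{n>K}\sigma_n^2(1-a_n^2)$, so for real $s$
\[
  \limsup_{N\to\infty}\big|\Exp(e^{\imag sT_N})-\Exp(e^{\imag sT})\big|
  \le2|s|\sum_{n>K}\sigma_n^2\;.
\]
Letting $K\to M$, we find that $T_N\to T$ in distribution.

\subsection{One extra variable\label{step2}}
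Take a standard Gaussian variable $\xi$, independent of $Y=(Y_n)_{n=1}^M$, and
put
\[
  Z_n=Y_n+a_n\xi
  \quad,\quad
  S=\sum_n\sigma_n^2Z_n^2\;.
\]
By (\ref{cov}) we have $\Exp(Z_nZ_m)=\delta_{n,m}$, so the $Z_n$ are {\em
independent} standard Gaussian variables. The distribution of $S$ therefore
does not depend on $P$, and $\Var(S)=2\sum_n\sigma_n^4$. Expanding the squares
gives
\begin{equation}
  S=T+b+D
  \quad,\quad
  D=2\xi L+b\,(\xi^2-1)\;,
\label{split}\end{equation}
where $b=\sum_n\sigma_n^2a_n^2$ and $L=\sum_n\sigma_n^2a_nY_n$. By (\ref{cov})
again,
\[
  \Exp(L^2)=\sum_n\sigma_n^4a_n^2-b^2\le\sigma_1^2b-b^2\;.
\]
Because $\xi$ is independent of $Y$, it follows that
\begin{equation}
  \Exp(D\,|\,Y)=0
  \quad,\quad
  \Exp(D^2)=4\Exp(L^2)+2b^2\le4\sigma_1^2b-2b^2\le2\sigma_1^4\;.
\label{key}\end{equation}
In particular, $D$ is uncorrelated with $T$. So the covariance of $S$ and $T$
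is $\Var(T)$, and
\[
  \Var(S)\ge\Var(T)=\Var(S)-\Exp(D^2)\ge(1-\eps^2)\Var(S)>0\;.
\]
For the standardized variables this means that, whatever $P$ is,
\begin{equation}
  \Exp\big((\hat S-\hat T)^2\big)
  =2-2\sqrt{\Var(T)/\Var(S)}\le2\eps^2\;.
\label{close}\end{equation}

\subsection{Many modes\label{step3}}
What remains is Lyapunov's argument for the sum of independent terms
\[
  \hat S=\sum_n\alpha_n(Z_n^2-1)
  \quad,\quad
  \alpha_n=\frac{\sigma_n^2}{\sqrt{\Var(S)}}\le\frac{\eps}{\sqrt2}
  \quad,\quad
  \sum_n\alpha_n^2=\frac12\;.
\]
The characteristic function of $Z_n^2-1$ is $e^{\psi(s)}$, with
$\psi(s)=-\imag s-\frac12\log(1-2\imag s)$. Since $|\psi'''|\le8$ on the real
axis, Taylor's formula gives $|\psi(s)+s^2|\le\frac43|s|^3$, and hence
\[
  \Big|\sum_n\psi(\alpha_ns)+\frac{s^2}{2}\Big|
  \le\frac43|s|^3\sum_n\alpha_n^3\le\frac12\,\eps|s|^3\;.
\]
The same bound holds for $|\Exp(e^{\imag s\hat S})-e^{-s^2/2}|$, because
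$|e^x-e^y|\le|x-y|$ in the left half-plane. Together with (\ref{close}), we
obtain
\begin{equation}
  \big|\Exp(e^{\imag s\hat T})-e^{-s^2/2}\big|
  \le\eps\Big(\sqrt2\,|s|+\frac12|s|^3\Big)\;.
\label{result}\end{equation}
The right-hand side does not contain $P$. By L\'evy's continuity theorem, we
conclude that $\hat T$ becomes a standard Gaussian variable in any limit with
$\eps\to0$, however the PDFs are chosen. This completes the proof of the
Gaussian limit.

\section{The condition on the weights}

\subsection{Necessity\label{necessity}}
Suppose that $\sigma_1=\cdots=\sigma_{k+1}$. An orthogonal transformation of
$u_1,\ldots,u_{k+1}$ does not change $T_N$, and it acts in the same way on
$(a_1,\ldots,a_{k+1})$. So we may assume that $a_1=\cdots=a_k=0$. By
(\ref{cov}), $Y_1,\ldots,Y_k$ are then standard Gaussian variables, independent
of each other and of the remaining $Y_n$, and they do not appear in $D$. Thus
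\begin{equation}
  T=\sigma_1^2(Y_1^2+\cdots+Y_k^2)+R
  \quad,\quad
  R=\sum_{n>k}\sigma_n^2Y_n^2\;,
\label{chi}\end{equation}
where the first term is independent of the pair $(R,D)$.

For the converse in the theorem we take $k=1$. Then
$\hat T=\beta(Y_1^2-1)+R'$, where
$\beta=\sigma_1^2/\sqrt{\Var(T)}\ge\eps/\sqrt2$, and where $R'$ is independent
of $Y_1$, with expectation value zero and variance at most one. Chebyshev's
inequality gives $\Prob(R'>-2)\ge3/4$. If $\eps\ge\eps_0>0$ along a
subsequence, fix $y>1$ such that $\eps_0(y^2-1)/\sqrt2\ge y+2$. Along this
subsequence
\[
  \Prob(\hat T>y)\ge\frac34\,\Prob(|Y_1|>y)=\frac32\,\Prob(Y_1>y)\;,
\]
so $\hat T$ cannot converge to a standard Gaussian variable. This proves the
last part of the theorem. For $\sigma_1=\sigma_2$, it follows in particular
that a Gaussian limit for $P=1$ carries over to all positive PDFs, as stated
in \cite{vH}.

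\subsection{The exponent\label{exponent}}
The interlacing relation (16) of \cite{vH} is printed with $\sigma_n$, although
the diagonal term of $A$ is $\sigma_n^2$. The example in that paper does use
the squares. The slip propagates to the final criterion, which appears as
$\sigma_1^2/\sum_n\sigma_n^2\to0$, and this is not sufficient.

To see why, take $P=1$ and $M=m^3+2$ modes with zero integral, in any number of
dimensions. Let $\sigma_1=\sigma_2=1$, and $\sigma_n=1/m$ for the other modes.
For $m\to\infty$ we have
\[
  \frac{\sigma_1^2}{\sum_n\sigma_n^2}=\frac1{2+m}\to0
  \quad\textrm{but}\quad
  \eps^2=\frac1{2+1/m}\to\frac12\;.
\]
The modes with $n>2$ contribute only $2/m$ to the variance, so $\hat T$
converges to $(Y_1^2+Y_2^2)/2-1$, which is not Gaussian.

\section{Example}
The example of \cite{vH} uses the real Fourier basis. In one dimension, the
constant mode has $\sigma=1$, and the modes $\sqrt2\sin(2\pi jx)$ and
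$\sqrt2\cos(2\pi jx)$ both have $\sigma=1/j$. In more dimensions, one takes
products of the modes and of their weights. Then $\sigma_1=1$ and
\[
  \eps=\Big(1+\frac{\pi^4}{45}\Big)^{-\ndim/2}\;,
\]
so the bound (\ref{result}) decreases exponentially with $\ndim$.

It was observed numerically in \cite{vH} that $P$ hardly affects the shape of
the asymptotic TD, even for $\ndim=2$. The estimate (\ref{key}) gives a
rigorous statement of this kind. Let $\ndim\ge2$. There are $3^{\ndim}$ weights
equal to one, so (\ref{chi}) holds with $k=3^{\ndim}-1\ge8$. The distribution
function $F$ of $Y_1^2+\cdots+Y_k^2$ is twice continuously differentiable, and
Fourier inversion gives
\[
  |F''|\le\frac1{2\pi}\int_{-\infty}^{\infty}
          \frac{|s|\,ds}{(1+4s^2)^{k/4}}=\frac1{2\pi(k-4)}\;.
\]
By (\ref{split}) and (\ref{chi}),
\[
  \Prob(S-b\le t)-\Prob(T\le t)=\Exp\big(F(t-R-D)-F(t-R)\big)\;.
\]
We expand in $D$ and use (\ref{key}). The linear term has expectation value
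zero, since $R$ is a function of $Y$, and the remainder contributes at most
$\frac12\Exp(D^2)\sup|F''|\le\sup|F''|$ in absolute value. Because
$b=\Exp(S)-\Exp(T)$, we find
\begin{equation}
  \sup_t\big|\Prob(T-\Exp(T)\le t)-\Prob(S-\Exp(S)\le t)\big|
  \le\frac1{2\pi(3^{\ndim}-5)}\;.
\label{shape}\end{equation}
So up to this error, the asymptotic TDs for all positive PDFs are translates of
a single distribution. For $\ndim=2,3,4$ the error is smaller than $0.04$,
$0.0073$ and $0.0021$ respectively. The plots in \cite{vH} compare the curves
after also matching their variances; we do not estimate the further gain from
that.

\section{Conclusion}
We have seen that, for any PDF that is positive almost everywhere, the
large-sample limit of the statistic (\ref{stat}) differs from a fixed sum of
independent squares only by a constant and a term with variance at most
$2\sigma_1^4$. The Gaussian limit follows from this whenever
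$\sigma_1^4/\sum_n\sigma_n^4\to0$, and for $\sigma_1=\sigma_2$ it occurs in no
other case. For the Fourier example in two or more dimensions, the same
estimate shows that the PDF enters the asymptotic TD only through the
expectation value, up to the error (\ref{shape}).

\end{document}
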